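# The Dimension-Free Price of an Adaptive Adversary in Bandit Geometric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMahan and Blum [1] proved a regret bound of $\tilde O(T^{3/4})$ for bandit linear optimization against an adaptive adversary, and asked whether adaptivity really worsens the rate. In any fixed dimension it does not. We determine what happens when no dependence on the dimension is allowed. For every finite decision set and every compact convex set of cost vectors, regret $A\sqrt t$ against oblivious adversaries at all horizons $t\le\sqrt T$ implies regret $O(AT^{3/4}\ln T)$ against adaptive ones. Here $A\ge1$ and the constant is absolute. The exponent $3/4$ is optimal: for every large $T$ there is a problem with oblivious regret at most $\sqrt t$ for all $t\le T$ and adaptive regret $\tilde\Omega(T^{3/4})$. More generally, an oblivious exponent $\beta\in[1/2,1)$ becomes exactly $(1+\beta)/2$ in the worst case. If the cost set is not convex, square-root oblivious regret is compatible with linear adaptive regret.

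## 1 Introduction

In bandit geometric optimization, an algorithm repeatedly picks a point $x^t$ from a set $S\subseteq\mathbb R^n$ while an adversary picks a cost vector $c^t$. The algorithm pays $c^t\cdot x^t$ and sees only that number. An *oblivious* adversary fixes its cost vectors beforehand. An *adaptive* one reacts to the algorithm's earlier decisions.

With full information the two adversaries are equally strong [1, Lemma 2]. For bandit feedback, Awerbuch and Kleinberg [2] obtained regret $O(T^{2/3})$ in the oblivious case, and McMahan and Blum [1] obtained $\tilde O(T^{3/4})$ in the adaptive case. The adaptive bound was later reduced to $O(T^{2/3})$ [3] and to $\tilde O(\sqrt T)$ [4], and now stands at $\tilde O(n\sqrt T)$ [5]. Sharper bounds are known for particular sets, such as the Euclidean ball [6].

These bounds all pay for the dimension. They leave open whether a problem that is easy against oblivious adversaries, for whatever reason, must also be easy against adaptive ones. We answer this question up to logarithmic factors. **Adaptivity can square the time needed to learn, and it can do no worse.**

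- Oblivious regret $t^\beta$ always implies adaptive regret $\tilde O(T^{(1+\beta)/2})$, for $1/2\le\beta<1$ (Theorem 4). The hypothesis is needed only for i.i.d. costs.
- For every such $\beta$ this exponent is attained (Theorem 7). In particular, $\sqrt T$ can become $T^{3/4}$.
- Convexity of the cost set is necessary. Without it, $\sqrt T$ can become $T$ (Theorem 8).

The upper bound holds for the strong notion of regret used in [1]. The matching lower bound holds even for the weak notion discussed in its Appendix B.

For the upper bound we extract two objects from an algorithm for i.i.d. costs. One is a way to explore that is informative whenever it is costly. The other is a prior on $S$ that gives enough weight to the near-optimal decisions for every cost vector. The prior is the delicate part, because one noiseless real number can carry arbitrarily much information. We show that convexity lets the costs supply their own noise, at a price independent of $n$.

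In the lower bound, the only decisions that beat a safe option lie in one of $m$ spheres, each in dimension $m$. Against a fixed sequence, the algorithm finds this sphere by repeatedly measuring a few random directions. An adaptive adversary rerandomizes each direction as soon as it is measured. This hides the sphere perfectly, and leaves its best decision almost intact for order $m^2$ rounds.

Several ingredients come from earlier work. Our algorithm is the exploration-by-optimization method of Lattimore and György [7], in the form given by Foster, Rakhlin, Sekhari and Sridharan [8]. Their bound for adaptive adversaries depends on $\ln|S|$. Chen et al. [9] replace $|S|$ by a fractional covering number, which is our condition on the prior; Hanneke and Wang [10] use the same quantity. For convex stochastic models with suitably noisy observations, [9] locates the sample complexity between the maximum and the product of two complexity measures. Our upper bound follows that pattern, and Theorem 2 is a two-point argument of the kind in [11]. The new step in the upper bound is Theorem 3, which needs no observation noise.

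Maiti, Xu and Jamieson [12] use unions of balls, and the fact that a norm is cheaper to estimate than a direction, in stochastic best-arm identification. Hardt and Woodruff [13] show that linear sketches fail on adaptive inputs. Separations between the two adversaries are known for multiclass mistake bounds [14] and for simultaneous static and dynamic regret [15].

## 2 Problem Formalization

A *problem* consists of a finite set $S\subseteq\mathbb R^n$ and a compact set $C\subseteq\mathbb R^n$ with $0\le c\cdot x\le1$ for all $c\in C$ and $x\in S$. Except in Appendix B, $C$ is convex. Taking $S$ to be the standard basis covers every closed convex class of $[0,1]$-valued cost functions on a finite set. All hidden constants are absolute. In particular, they depend on neither $n$ nor $|S|$.

The algorithm knows $S$, $C$ and the horizon $T$. Its regret is
$$\sum_{t=1}^T c^t\cd x^t-\min_{x\in S}\sum_{t=1}^T c^t\cdot x .$$
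We write $V_{\rm ob}(T)$ and $V_{\rm ad}(T)$ for the minimax expected regret against oblivious and adaptive adversaries.

An *environment* is a distribution $M$ on $C$, from which the costs are drawn independently. Let $M\cdot x$ be the mean cost of $x$, and let $F(M)=\min_x M\cdot x$. We write $F(c)$ when $M$ is a point mass at $c$. The *gap* of $x$ in $M$ is $M\cdot x-F(M)$.

Let $A\ge1$. The problem is *$A$-learnable up to $\tau$* if, for each $t\le\tau$, some algorithm $\mathcal A_t$ has expected total gap at most $A\sqrt t$ over $t$ rounds in every environment. Expected regret $A\sqrt t$ on all fixed sequences implies this.

For environments $M$ and $N$, let $M_x$ and $N_x$ be the corresponding laws of $c\cdot x$, and put
$$h(M,N;x)=\int\big(\sqrt{dM_x}-\sqrt{dN_x}\big)^2 .$$
This squared Hellinger distance is convex in each environment. By Cauchy–Schwarz,
$$|M\cdot x-N\cdot x|\le\sqrt{h(M,N;x)}. \tag{1}$$
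For a distribution $p$ on $S$, the expressions $c\cdot p$, $M\cdot p$ and $h(M,N;p)$ denote averages over $x\sim p$.

## 3 Algorithm

The algorithm, which we call EXO, requires two conditions on the problem.

**Condition E$(\Delta,\lambda)$.** For every environment $N$ there is a distribution $p$ on $S$ such that every environment $M$ satisfies
$$M\cdot p-F(M)\le\Delta+\lambda\,h(M,N;p).$$

**Condition P$(\alpha,H)$.** There is a distribution $\pi$ on $S$, with full support, such that every $c\in C$ satisfies
$$\pi\{x: c\cdot x\le F(c)+\alpha\}\ge e^{-H}.$$

EXO maintains weights $q$ on $S$. In each round it chooses a sampling distribution and an update rule according to the following lemma, which is proved in Appendix A.

**Lemma 1.** *Assume E$(\Delta,\lambda)$ with $\Delta,\lambda>0$. For every distribution $q$ on $S$ there are a distribution $p$ on $S$ and continuous functions $g_x(a,\cdot):[0,1]\to\mathbb R$, for $x,a\in S$, such that all $x\in S$ and $c\in C$ satisfy*
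$$c\cdot p-c\cdot x+4\lambda\Big(\sum_{a,x'}p(a)\,q(x')\,e^{\,g_{x'}(a,\,c\cdot a)-g_x(a,\,c\cdot a)}-1\Big)\le2\Delta. \tag{2}$$

> **Algorithm 1: EXO**
>
> Set $q^1=\pi$. For $t=1,2,\dots$:
>
> 1. Obtain $p^t$ and $g^t$ from Lemma 1 with $q=q^t$.
> 2. Play $x^t\sim p^t$ and observe $y^t=c^t\cdot x^t$.
> 3. Set $q^{t+1}(x)\propto q^t(x)\exp\big(g^t_x(x^t,y^t)\big)$.

We make no claim about its running time.

## 4 Analysis

We first bound the regret of EXO under the two conditions. We then derive each condition from learnability. In Sections 4.2 and 4.3, $\tau$ is a power of two, the problem is $A$-learnable up to $\tau$, and $\epsilon=A/\sqrt\tau$.

### 4.1 The Regret of EXO

**Theorem 1.** *Under E$(\Delta,\lambda)$ and P$(\alpha,H)$, the expected regret of EXO against any adaptive adversary is at most $(2\Delta+\alpha)T+8\lambda H$.*

*Proof.* Condition on the past and on $c^t$. The double sum in (2) is then the expectation of $q^t(x)/q^{t+1}(x)$. Since $1+u\le e^u$, inequality (2) shows that
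$$Z^t(x)=\frac{\pi(x)}{q^{t+1}(x)}\exp\Big(\frac1{4\lambda}\sum_{s\le t}(c^s\cdot p^s-c^s\cdot x-2\Delta)\Big)$$
is a supermartingale with $Z^0(x)=1$. Hence $Z=\sum_x\pi(x)Z^T(x)$ has $E[Z]\le1$.

The average cost vector $\bar c$ lies in $C$. Put
$$G=\{x:\bar c\cdot x\le F(\bar c)+\alpha\},\qquad R=\sum_t c^t\cdot p^t-TF(\bar c).$$
By Cauchy–Schwarz, $\sum_{x\in G}\pi(x)^2/q^{T+1}(x)\ge\pi(G)^2\ge e^{-2H}$. Therefore, on every history,
$$Z\ge\exp\Big(\frac{R-(2\Delta+\alpha)T}{4\lambda}-2H\Big).$$
Take logarithms and use $E[\ln Z]\le0$. The expected regret equals $E[R]$. ∎

### 4.2 Exploration from Learnability

**Lemma 2.** *Let $t\le\tau$, and let $p_t$ be the law of the decision of $\mathcal A_t$ at a uniformly random round in environment $N$. If $h(M,N;p_t)\le10^{-4}/t$, then $F(N)-F(M)\le4A/\sqrt t$.*

*Proof.* Run $\mathcal A_t$ in $N$, and write $h_s=h(M,N;x^s)$. Then $E_N\sum_s h_s\le\eta=10^{-4}$.

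Let $r_s^2$ be the density, with respect to $N_{x^s}$, of the absolutely continuous part of $M_{x^s}$, evaluated at the feedback of round $s$. Given the past and $x^s$, the variable $r_s-1$ has mean $-h_s/2$ and second moment at most $h_s$. Thus
$$E_N\sum_s(r_s-1)^2\le\eta,\qquad E_N\Big|\sum_s(r_s-1)\Big|\le\sqrt\eta+\eta/2 .$$
With probability at least $0.95$, both quantities inside these expectations are at most $1/4$. In that case $\prod_s r_s^2\ge1/e$, because $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. So every event $B$ determined by the transcript satisfies
$$\Pr\nolimits_M(B)\ge(\Pr\nolimits_N(B)-0.05)/e .$$

Let $B$ be the event that $\sum_s|M\cdot x^s-N\cdot x^s|\le\sqrt t$. By (1), this sum has mean at most $0.01\sqrt t$ under $N$. Hence $\Pr_N(B)\ge0.99$ and $\Pr_M(B)\ge1/3$.

The total gap in $M$ is always nonnegative, and on $B$ it is at least $t(F(N)-F(M))-\sqrt t$. This last quantity is therefore at most $3A\sqrt t$. ∎

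**Theorem 2.** *Condition E holds with $\Delta=(6+\log_2\tau)\epsilon$ and $\lambda=25\cdot10^4A\sqrt\tau$.*

*Proof.* Fix $N$. Let $t$ range over $1,2,4,\dots,\tau$, and put $p=\sum_t(\sqrt t/W)\,p_t$, where $W=\sum_t\sqrt t\in[\sqrt\tau,4\sqrt\tau]$. For an environment $M$, write $I=h(M,N;p)$ and $\delta=F(N)-F(M)$. Then
$$M\cdot p-F(M)=\big(N\cdot p-F(N)\big)+\big(M\cdot p-N\cdot p\big)+\delta .$$
The first term is at most $\sum_t A/W\le(1+\log_2\tau)\epsilon$. By (1), the second is at most $\sqrt I\le\epsilon+A\sqrt\tau\,I$.

If $\delta\le4\epsilon$, we are done. Otherwise take the smallest power of two $t$ with $\delta>4A/\sqrt t$. Then $t\le\tau$. Also $t\ge2$ because $\delta\le1$, so minimality gives $\delta\le6A/\sqrt t$. By Lemma 2,
$$I\ge\frac{\sqrt t}{4\sqrt\tau}\cdot\frac{10^{-4}}t .$$
Hence $\delta\le24\cdot10^4A\sqrt\tau\,I$. ∎

### 4.3 A Prior from Learnability

If the feedback took only a few values, we could obtain $\pi$ by running $\mathcal A_\tau$ on guessed feedback. We now make such guessing possible for real-valued feedback.

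**Theorem 3.** *Condition P holds with $\alpha=6\epsilon$ and $H=1+10\tau\ln(2\tau)$.*

*Proof.* Assume $\epsilon<1/6$, since otherwise any prior works. Put
$$G(c)=\{x:c\cdot x\le F(c)+6\epsilon\},\qquad L=(2\tau)^{10\tau},\qquad \Gamma=\frac4\epsilon(1+\ln L).$$
Since $\epsilon\ge\tau^{-1/2}$, we have $\Gamma\le84\tau^{5/2}\le(2\tau)^7$, and so $4\tau\Gamma^\tau\le L$.

We will show that every finitely supported distribution $\mu$ on $C$ satisfies
$$\max_x\ \mu\{c:x\in G(c)\}\ge1/L. \tag{3}$$
There are only finitely many distinct sets $G(c)$. So the minimax theorem for finite games turns (3) into a prior that gives each of them mass at least $1/L$. Averaging that prior with the uniform distribution proves the theorem.

*The environment.* For $c\in C$, define $M^c$ as follows. In each round draw, independently, vectors $d_0,\dots,d_L\sim\mu$, a number $U$ uniform on $[1-2\epsilon,1-\epsilon]$, and numbers $V_1,\dots,V_L$ uniform on $[0,1]$. The cost vector is
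$$d_0+U(c-d_0)+\frac\epsilon L\sum_{l=1}^LV_l(d_l-d_0).$$
This is a convex combination with weight at least $1-2\epsilon$ on $c$. It therefore lies in $C$, and $|M^c\cdot x-c\cdot x|\le2\epsilon$ for all $x$.

Draw $c\sim\mu$ and run $\mathcal A_\tau$ in $M^c$. With probability at least $1/2$ its average gap is at most $2\epsilon$. In that case it plays some member of $G(c)$.

*Covered rounds.* In a round with decision $x$, put
$$z=(c-d_0)\cdot x,\qquad \rho=\max_l|(d_l-d_0)\cdot x|.$$
Call the round *covered* if $|z|\le\rho$. For a fixed $x$ and $c\sim\mu$, the vectors $c,d_1,\dots,d_L$ are exchangeable. So the round is uncovered with probability at most $1/L$.

We claim that there is a probability measure $\nu_x$, not depending on $c$, such that for every $c$ and every Borel set $B$,
$$\Pr(\text{the round is covered and its feedback lies in }B)\le\Gamma\,\nu_x(B). \tag{4}$$

To see this, condition on $d_0,\dots,d_L$ and on all the $V_l$ except the one at the first index attaining $\rho$. If $\rho=0$, a covered round has feedback $d_0\cdot x$, whatever $c$ is.

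If $\rho>0$, the feedback is a shift, not depending on $c$, of
$$Y=Uz\pm(\epsilon\rho/L)V .$$
Suppose $|z|\le\rho$, and let $s=\max(|z|,\rho/L)$. Then $|Y|\le2s\le2\rho$. One of the two independent summands is uniform on an interval of length $\epsilon s$, so the density of $Y$ is at most $1/(\epsilon s)$. The density at $y$ is therefore at most
$$\frac{\mathbf 1\{|y|\le2\rho\}}{\epsilon\max(|y|/2,\ \rho/L)}.$$
This function does not depend on $c$, and its integral is $\Gamma$. Normalize it, apply the shift, and average over the conditioning. This gives $\nu_x$ and proves (4).

*A dry run.* Run $\mathcal A_\tau$ with each decision $x$ answered by a fresh sample from $\nu_x$. Let $Q_s$ be the law of its decision in round $s$. This law does not depend on $c$. Applying (4) round by round, the real run satisfies
$$\Pr(\text{rounds }1,\dots,s-1\text{ are covered and }x^s=x\mid c)\le\Gamma^{s-1}Q_s(x).$$

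Now average over $c\sim\mu$. Summing over the first uncovered round shows that some round is uncovered with probability at most $\tau\Gamma^\tau/L\le1/4$. So with probability at least $1/4$, all rounds are covered and a member of $G(c)$ is played. The same inequality bounds the probability of this event by $\tau\Gamma^\tau\max_x\mu\{c:x\in G(c)\}$. This proves (3). ∎

### 4.4 A Bound on the Adaptive Regret

**Theorem 4.** *Let $T\ge2$. If a problem is $A$-learnable up to $\sqrt T$, then*
$$V_{\rm ad}(T)=O(A\,T^{3/4}\ln T).$$
*Consequently, if $A\ge1$, $1/2\le\beta<1$ and $V_{\rm ob}(t)\le At^\beta$ for all $t\le\sqrt T$, then*
$$V_{\rm ad}(T)=O(A\,T^{(1+\beta)/2}\ln T).$$

*Proof.* Let $\tau$ be the largest power of two not exceeding $\sqrt T$. Theorems 2 and 3 give
$$\Delta+\alpha=O(AT^{-1/4}\ln T),\qquad\lambda=O(AT^{1/4}),\qquad H=O(\sqrt T\ln T).$$
Apply Theorem 1. Under the second hypothesis, the problem is $2AT^{\beta/2-1/4}$-learnable up to $\sqrt T$. ∎

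## 5 A Matching Example

### 5.1 The Game

Fix a sufficiently large $T$, and put $m=\lceil100\sqrt T\rceil$ and $\sigma=4\sqrt{(\ln m)/m}$. Norms are Euclidean.

Let $U$ be a finite set of unit vectors in $\mathbb R^m$ that contains a $(1/T)$-net of the sphere and all *sign vectors* $\{\pm m^{-1/2}\}^m$. We can choose it with $\ln|U|=O(m\ln m)$.

We describe the game in terms of rewards. A move of the adversary consists of $\theta_j\in\mathbb R^m$ and $\xi_j\in\mathbb R$ for each *block* $j=1,\dots,m$, subject to
$$\sum_j\|\theta_j\|\le1,\qquad|\xi_j|\le\sigma .$$
There is a *safe* decision with reward $0.9$. The other decisions are the pairs $(j,u)$ with $u\in U$, and $(j,u)$ has reward $\theta_j\cdot u+\xi_j$.

Rewards lie in $[-2,2]$. Taking the cost to be $(2-\text{reward})/4$ and adding constant coordinates gives a problem with convex $C$ and $n=O(T)$. The conversion divides regret by four.

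### 5.2 An Adaptive Adversary

**Theorem 5.** *For every algorithm there are an adaptive adversary and a fixed decision whose expected total reward exceeds the algorithm's by at least $0.04T$.*

*Proof.* We first ignore the constraints on the adversary. Let $v=0.98^2/m$. Choose a block $J$ uniformly, and draw $\theta^1\sim\mathcal N(0,vI)$.

In round $t$, block $J$ has vector $\theta^t$ and offset $0$. Every other block has vector $0$ and a fresh $\mathcal N(0,v)$ offset. If the algorithm plays $(J,u)$, set
$$\theta^{t+1}=\theta^t-(\theta^t\cdot u)u+\zeta^tu,$$
where $\zeta^t\sim\mathcal N(0,v)$ is fresh. Otherwise set $\theta^{t+1}=\theta^t$.

Orthogonal components of a spherical Gaussian are independent. By induction, $\theta^t$ has law $\mathcal N(0,vI)$ given $J$ and the algorithm's history. So every decision other than the safe one returns a fresh $\mathcal N(0,v)$ variable, and the history is independent of $J$. In particular, block $J$ is played at most $T/m$ times in expectation.

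Let $P$ be the orthogonal projection onto the span of the directions played in block $J$. As this span grows, reveal the components of $\theta^1$ in it one at a time. The next decision is determined by the revealed components and by randomness independent of $\theta^1$. Each new component is therefore $\mathcal N(0,v)$ given the earlier ones. It follows that
$$E\|P\theta^1\|^2\le vT/m\le10^{-4}.$$

Let $\mathcal G$ be the event that $\|\theta^1\|\ge0.97$ and all $T$ moves satisfy the constraints. Gaussian tail bounds give $\Pr(\mathcal G)=1-o(1)$. The actual adversary follows the process above, but plays the zero move from the first violation onward.

Put $e=\theta^1/\|\theta^1\|$. On $\mathcal G$, the vector $\theta^t-\theta^1$ lies in the range of $P$ and has norm at most $2$. Hence
$$\theta^t\cdot e\ge\|\theta^1\|-2\|Pe\|\ge0.97-2.1\|P\theta^1\| .$$
Let $u^*$ be the point of $U$ nearest to $e$. The decision $(J,u^*)$ has expected reward at least $0.949-o(1)$ per round.

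In the unconstrained process, the positive part of the algorithm's reward has mean at most $0.9$ per round. Its actual expected reward is thus at most $0.9+o(1)$ per round.

The decision $(J,u^*)$ depends only on the adversary's coins. Fixing those coins suitably completes the proof. ∎

### 5.3 An Algorithm for Oblivious Adversaries

Let $S_j$ consist of the safe decision and block $j$. We first show that this smaller problem is easy.

**Lemma 3.** *For $t\le T$, there is an algorithm on $S_j$ whose expected regret over any number of rounds up to $t$ is $O(\sqrt{mt}\ln m)$.*

*Proof.* Put $\delta=\sqrt{m/t}\,\ln m$, so that $\delta\ge1/T$. If $\delta>1/3$, the bound is trivial. Otherwise we verify Condition E with $\Delta=O(\delta)$ and $\lambda=O((\ln m)/\delta)$. The uniform prior satisfies P$(0,O(m\ln m))$, so Theorem 1 then gives the result.

Let $\bar\theta$ be the mean of $\theta_j$ under $N$. Let $e=\bar\theta/\|\bar\theta\|$, chosen arbitrarily if $\bar\theta=0$, and let $\bar u\in U$ be nearest to $e$. Call the safe decision and $(j,\bar u)$ the *finalists*. Let $b$ be the better finalist under $N$, let $w$ be the other, and let $g\ge0$ be the difference of their mean rewards.

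Define $p$ as follows, using inverse-gap weighting [16] for the finalists:

- with probability $\delta$, play a uniformly random sign vector in block $j$;
- with probability $q=\min(1/3,\delta/g)$, play $w$;
- otherwise play $b$.

Fix $M$. Let $\theta$ be the mean of $\theta_j$ under $M$, and let $I=h(M,N;p)$.

*Comparison with the finalists.* Let $e_b$ and $e_w$ be the absolute changes in the finalists' mean rewards between $N$ and $M$. By (1), $e_b^2\le48I$ and $qe_w^2\le16I$. Under $M$, the shortfall of $p$ relative to the better finalist is at most
$$4\delta+q(g+e_b+e_w)+e_b+(e_w-g)_+ .$$
We have $qg\le\delta$, and $a\le\delta+a^2/\delta$ for every $a$. This bounds each term by $O(\delta+I/\delta)$, except the last when $q=\delta/g$. In that case $(e_w-g)_+\le e_w^2/g\le16I/\delta$.

*Comparison with the rest of the block.* If some decision in the block beats the safe decision under $M$, then $\|\theta\|\ge0.9-\sigma\ge2/3$. Also $\big\|\theta/\|\theta\|-e\big\|\le2\|\theta-\bar\theta\|/\|\theta\|$. Hence that decision beats $(j,\bar u)$ by at most
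$$\|\theta\|-\theta\cdot\bar u\le\frac{\|\theta\|}2\Big\|\frac\theta{\|\theta\|}-e\Big\|^2+\frac1T\le3\|\theta-\bar\theta\|^2+\delta .$$

It remains to bound $\|\theta-\bar\theta\|$. Let $z$ be a unit vector parallel to $\theta-\bar\theta$. Play a random sign vector $u$, observe the reward $y$, and put $\phi=m(z\cdot u)y$. The mean of $\phi$ is $z\cdot\theta$ under $M$ and $z\cdot\bar\theta$ under $N$.

Since $E(a\cdot u)^4\le3\|a\|^4/m^2$ for every vector $a$, the second moment of $\phi$ is at most $6+2m\sigma^2=O(\ln m)$ in any environment. By Cauchy–Schwarz,
$$\|\theta-\bar\theta\|^2\le2\big(E_M\phi^2+E_N\phi^2\big)\,E_u\,h(M,N;(j,u))=O(\ln m)\,I/\delta .$$
Adding the two comparisons proves Condition E. ∎

**Theorem 6.** *For every $t\le T$, the game has $V_{\rm ob}(t)=O(\sqrt{mt}\ln^3m)$.*

*Proof.* We may assume $t>m$. Fix the adversary's sequence, and let $\Theta_j^s=\theta_j^1+\dots+\theta_j^s$. Note that $\sum_j\|\Theta_j^s\|\le s$.

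*Estimating the norms.* At the start, draw $r=\Theta(\ln m)$ independent sign vectors $u_1,\dots,u_r$. Each round is a *probe* with probability $\gamma=\sqrt{m/t}$. In a probe, choose a block $j$, an index $l$ and a sign $\omega$ uniformly. Play $(j,\omega u_l)$, observe $y$, and add $(mr/\gamma)\sqrt m\,\omega y$ to a counter $Y_{j,l}$.

Given the directions, the counter has mean $\sqrt m\,\Theta_j^s\cdot u_l$ after round $s$. Define the *score* of block $j$ to be $(r^{-1}\sum_lY_{j,l}^2)^{1/2}$.

For any fixed vector $a$, the quantity $(m/r)\sum_l(a\cdot u_l)^2$ is within ten percent of $\|a\|^2$, except with probability $2e^{-\Omega(r)}$ [17]. The sequence is fixed, so we may apply this to all the $\Theta_j^s$. Likewise, Hoeffding's inequality gives $\sqrt m\,|\theta_j^s\cdot u_l|\le4\sqrt{\ln m}$ for all $j,s,l$. For a suitable $r$, these statements hold together with probability $1-O(m^{-2})$.

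Condition on such directions. The increments of a counter are independent, with magnitude and variance both $O((mr/\gamma)\ln m)$. By Bernstein's inequality, the counter is within $0.1s$ of its mean except with probability $2\exp(-\Omega(s\gamma/(mr\ln m)))$.

So there is an integer $s_0=O(\sqrt{mt}\ln^3m)$ such that, with probability $1-O(m^{-2})$, every score is within $0.2s$ of $\|\Theta_j^s\|$ at all times $s\ge s_0$. On this event,
$$s\ge s_0\text{ and }\|\Theta_j^s\|\ge0.75s\quad\Longrightarrow\quad j\text{ has the unique largest score at time }s. \tag{5}$$

*Playing.* Up to round $s_0$, play safe whenever not probing. Split the later rounds into epochs $(s,2s]$ for $s=s_0,2s_0,\dots$, truncated at $t$. At the start of each epoch, select a block $j$ with the largest score. Run a fresh copy of the algorithm of Lemma 3 on $S_j$ in the rounds of that epoch that are not probes.

*Regret.* Assume (5), and consider a comparator $(j,u)$. Suppose $j$ is not selected in some epoch, and let $(s,s']$ be the last such epoch. Since $s'\le2s$, the comparator's reward through round $s'$ is at most
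$$0.75s+(s'-s)+\sigma s'\le(0.875+\sigma)s'\le0.9s' .$$
So the safe decision is at least as good through round $s'$, and the comparator is available in every later epoch. If instead $j$ is always selected, or the comparator is the safe decision, then the comparator is available in every epoch.

In all cases, the regret is at most $4s_0$, plus four times the number of probes, plus the sum of the regrets of the $O(\ln m)$ copies. The failure event contributes $O(t/m^2)=O(1)$ to the expectation. Lemma 3 completes the proof. ∎

### 5.4 The Exponents

**Theorem 7.** *For every $\beta\in[1/2,1)$ and every sufficiently large $T$, there is a problem with convex $C$ such that*
$$V_{\rm ob}(t)\le t^\beta\ \text{ for all }t\le T,\qquad V_{\rm ad}(T)=\Omega\big(T^{(1+\beta)/2}/\ln^3T\big).$$

*Proof.* By Theorem 6 and the trivial bound, the game has oblivious regret
$$O\big(\min(t,\sqrt{mt})\ln^3m\big)=O\big(m^{1-\beta}t^\beta\ln^3m\big).$$
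Multiply all costs by a small constant times $m^{\beta-1}/\ln^3m$. This rescales every regret by the same factor and does not change the information available. The oblivious regret becomes at most $t^\beta$. By Theorem 5, the adaptive regret is $\Omega(Tm^{\beta-1}/\ln^3m)$, and $m=\Theta(\sqrt T)$. ∎

## 6 Conclusions and Open Problems

Theorems 4 and 7 give the bandit counterpart of Lemma 2 of [1]. With full information, adaptivity costs nothing. With bandit feedback and convex costs, an average regret reached in $\tau$ rounds can take $\tau^2$ rounds against an adaptive adversary. For the power-law rates considered here, that is the worst case up to logarithms.

The dimension in Theorem 7 grows with $T$. Some such growth is necessary, in view of the $\tilde O(n\sqrt T)$ bound of [5].

Our upper and lower bounds differ by a factor of $\ln^4T$, and we do not know whether any logarithm is needed. Theorem 4 is also purely information-theoretic. Can an efficient oblivious algorithm be converted into an efficient adaptive one with the same dimension-free guarantee?

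## A Existence of the One-Round Rule

We prove Lemma 1 by the argument of [8].

Restrict $p$ to have full support. In the variables $p(a)$ and $p(a)g_x(a,\cdot)$, the left side of (2) is jointly convex, since $(p,u)\mapsto pe^{u/p}$ is convex. Average it over $(x,c)$ drawn from a probability measure $\mu$ on $S\times C$. The result is linear and weakly continuous in $\mu$, and these measures form a compact convex set.

Fan's minimax theorem [18] permits exchanging infimum and supremum for a function that is convex in one variable and is concave and upper semicontinuous in the other, when the latter ranges over a compact convex set. So it suffices to show that, for each $\mu$, the infimum over $(p,g)$ is at most $\Delta$.

Let $N$ be the law of $c$ under $\mu$, and let $M^x$ be its conditional law given $x$. Put $M^x=N$ if $\mu(x)=0$. Choose $p$ from Condition E for $N$. It is a limit of distributions with full support, which suffices. The average of $c\cdot p-c\cdot x$ is at most
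$$\Delta+\lambda\sum_x\mu(x)\,h(M^x,N;p). \tag{6}$$

Fix $a\in S$, and let $f_x=dM^x_a/dN_a$. This density is bounded: it is at most $1/\mu(x)$, or equal to $1$ if $\mu(x)=0$. For $\eta>0$, take $g_x(a,\cdot)=\ln(\sqrt{f_x}+\eta)$. These bounded functions are $N_a$-almost everywhere limits of uniformly bounded continuous ones, so they may be used to bound the infimum.

With norms in $L^2(N_a)$, the $\mu$-average of $\sum_{x'}q(x')e^{g_{x'}-g_x}$ is at most
$$\int\Big(\sum_x\mu(x)\sqrt{f_x}\Big)\Big(\eta+\sum_{x'}q(x')\sqrt{f_{x'}}\Big)dN_a\le(1+\eta)\Big\|\sum_x\mu(x)\sqrt{f_x}\Big\| .$$
By convexity of $h$,
$$\Big\|\sum_x\mu(x)\sqrt{f_x}\Big\|^2=1-\frac12\sum_{x,x'}\mu(x)\mu(x')\,h(M^x,M^{x'};a)\le1-\frac12\sum_x\mu(x)\,h(M^x,N;a).$$
Use $\sqrt{1-u}\le1-u/2$, average over $a\sim p$, and let $\eta\to0$. The last term on the left of (2) then contributes at most $-\lambda\sum_x\mu(x)h(M^x,N;p)$. This cancels the sum in (6). ∎

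## B Cost Sets That Are Not Convex

When $C$ is finite, the low-order digits of a cost can carry a message, as Shamir [19] observed. We use this to show that Theorem 4 needs convexity.

**Theorem 8.** *For every $T\ge2$ there are finite sets $S$ and $C$ with $V_{\rm ob}(t)=O(\sqrt t\ln^2t)$ for $2\le t\le T$, and $V_{\rm ad}(T)=\Omega(T)$.*

*Proof.* Let $k=100T$. A move of the adversary is a *label* $j\in\mathbb Z_k$ and a string $r\in\mathbb Z_k^k$. The decisions, with their rewards and messages, are as follows.

| Decision | Reward | Message |
|---|---|---|
| guess $(j',r')$ | fraction of positions with $r'_l=r_l$ if $j'=j$, otherwise $0$ | $r$ if $j'=j$, otherwise blank |
| safe $(j')$ | $0.9$ | $r$ if $j'=j$, otherwise blank |
| probe $(l,b)$, $b\in\{0,1\}$ | $0$ | $r_l+bj$ |

Rewards are multiples of $1/k$. Transmit each message by adding a distinct number in $[0,1/k)$ to the reward. This changes regret by at most $0.01$. Convert rewards to costs as in Section 5.1, and represent the decisions by standard basis vectors.

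*Adaptive adversary.* Choose $j$ and $r$ uniformly, and resample $r_l$ after each probe of position $l$. Until the algorithm names $j$, all probe answers are independent and uniform. So it names $j$ with probability at most $T/k=0.01$, and its expected reward is at most $0.91T$. The guess consisting of $j$ and the initial string earns at least $0.99T$.

*Oblivious adversary.* Draw $\Theta(\ln t)$ positions independently at the start. In each round, with probability $t^{-1/2}$, probe one of them at random with a random $b$. Use doubling epochs as in Theorem 6, starting at $s_0=\Theta(\sqrt t\ln^2t)$.

At the start of an epoch, each chosen position votes for its most frequent answer with $b=1$ minus its most frequent answer with $b=0$. Select a label with the most votes.

Suppose a guess $(j',r')$ has earned at least $0.8s$ by time $s\ge s_0$. By Markov's inequality, for at least $5/9$ of the positions $l$, the equalities $j=j'$ and $r_l=r'_l$ hold together in at least $0.55s$ rounds. By Chernoff bounds, except with probability $t^{-2}$, a majority of the chosen positions are of this kind and all of those vote for $j'$.

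Apply this to the best guess in hindsight, which is fixed in advance. If its label is not selected in an epoch $(s,s']$, its reward through round $s'$ is at most $s'-0.2s\le0.9s'$. As in Theorem 6, it now suffices to have regret $O(\sqrt t)$ in each epoch among the decisions carrying the selected label.

Each such decision reveals the rewards of all the others. Encode a string by its $k$ indicator vectors, scaled by $k^{-1/2}$, and give the safe decision a separate coordinate. The rewards are then inner products of vectors of norm at most $\sqrt2$. Online gradient descent on the convex hull has regret $O(\sqrt t)$ in any dimension [20]. Sampling a decision with the prescribed mean gives the same bound in expectation. ∎
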